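# Fast Rates with One Learner per Coordinate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many adaptive methods for online convex optimization run a separate learner on every coordinate. Full matrix MetaGrad achieves fast rates both for adversarial exp-concave losses and for stochastic losses that satisfy the Bernstein condition, whereas the guarantees for its coordinate version need stronger assumptions. We ask which of these rates are available to *any* collection of learners that each see only their own partial derivative. The two cases have opposite answers. For adversarial least squares the minimax regret of such learners is $\Theta(\sqrt{dT})$ in every dimension $2\le d\le T$, so the curvature is worth nothing. If they may pool their information $K$ times, we determine the minimax regret up to absolute constants for every $K$. Logarithmic regret turns out to require a constant fraction of all rounds. For stochastic losses, in contrast, learners that never pool anything attain the rates of the unrestricted Bernstein condition, up to a factor polynomial in $d$ and $\ln T$. They do so by using the unknown loss function as a communication channel.

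## 1 Introduction

In online convex optimization, a learner picks parameters $w_t\in\mathbb R^d$, suffers a convex loss $f_t(w_t)$ and observes a gradient $g_t=\nabla f_t(w_t)$. Its regret $R_T^u=\sum_{t=1}^T(f_t(w_t)-f_t(u))$ with respect to a comparator $u$ is of order $\sqrt T$ in the worst case, but can be much smaller for easy losses. The MetaGrad algorithm of Van Erven, Koolen and Van der Hoeven (2021) covers many easy cases with one guarantee:

$$R_T^u\le\tilde R_T^u=O\Big(\sqrt{V_T^u\,d\ln T}+d\ln T\Big),\tag{1}$$

where

$$\tilde R_T^u=\sum_{t=1}^T r_t^u,\qquad V_T^u=\sum_{t=1}^T(r_t^u)^2,\qquad r_t^u=(w_t-u)^\top g_t .$$

This implies logarithmic regret for adversarial exp-concave losses. It also implies fast rates for i.i.d. losses under the Bernstein condition, which include all fixed convex functions.

The guarantee (1) is obtained with a $d\times d$ matrix. Following diagonal AdaGrad, the same authors also run one copy of MetaGrad per coordinate. The resulting bound involves the coordinate variances $\sum_t(w_{t,i}-u_i)^2g_{t,i}^2$, which can be linear in $T$ when $V_T^u$ is bounded. Because this version has no covariance matrix, they do not expect it to exploit the Bernstein condition in general, and they introduce a stronger coordinate condition.

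Is this gap a property of one algorithm, or of coordinatewise learning itself? To find out, we allow the learner for each coordinate to be arbitrary, with unlimited memory and computation, and restrict only what it observes.

For adversarial losses the gap is real. Suppose the learners may synchronize, that is, pool everything they have seen, after $K$ of the $T$ rounds. We show that the minimax regret for bounded least squares is

$$\Theta\big(\sqrt{dT}\big)\quad\text{if }K\le\sqrt{dT},\qquad\quad\Theta\Big(\frac{dT}{K}\ln\Big(1+\frac{K^2}{dT}\Big)\Big)\quad\text{if }\sqrt{dT}\le K\le T.\tag{2}$$

Thus the first $\sqrt{dT}$ synchronizations are useless. In the language of MetaGrad, limited synchronization shrinks a learning rate $\eta$ to $\eta K/T$. The obstacle appears as soon as a single learner is blind to a single other coordinate.

For stochastic losses the gap in the rates can be closed. We construct learners that never synchronize and have expected regret

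$$(d\ln T)^{O(1)}\;T^{(1-\beta)/(2-\beta)}\tag{3}$$

under the ordinary Bernstein condition with exponent $\beta$. The reason is that Hessians are symmetric. Two groups of coordinates either interact so weakly that they can be optimized separately, or so strongly that each can feel the movements of the other. In the second case they can exchange messages and continue as one team. We call the method TeamGrad. It shows what is possible and is not meant for practice: the exponent hidden in (3) is very large, and it needs to know the Bernstein parameters.

### 1.1 Related Work

Per-coordinate learning was popularized by McMahan and Streeter (2010) and Duchi et al. (2011); see also Orabona and Pál (2018). These analyses add up one-dimensional regret bounds, and so lose the cancellations between coordinates inside $V_T^u$. Yang et al. (2026) recently showed that universal rates do not require MetaGrad's multiple learning rates, but their method still uses full matrices. We are not aware of earlier results of the form (2) or (3).

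The closest result to (2) is by Sherman and Koren (2021). They show that a learner limited to $S$ switches has regret $\tilde\Theta(T/S)$ on strongly convex losses against an adaptive adversary. Their learner is frozen between switches. Ours move in every round, and strongly convex losses are easy for them, because gradient descent on a cube is already coordinatewise. Chen et al. (2017) prove communication lower bounds for offline smooth optimization with partitioned features, for restricted classes of algorithms. Patel et al. (2023) and Qiu et al. (2026) study online problems in which the losses are divided between agents and each agent controls a whole parameter vector. Memory lower bounds (Marsden et al., 2022) concern a different resource and require high dimension.

We borrow several ideas. The upper bound in (2) combines Online Newton Step (Hazan et al., 2007) with a version of the constraint reduction of Cutkosky and Orabona (2018). Signalling through actions goes back to Witsenhausen (1968), and has been used in zero-sum games (Daskalakis et al., 2011) and multiplayer bandits (Boursier and Perchet, 2019). Here the channel is unknown, noisy and costly, and it may be audible only to a group of learners together. Our remedy is to add messages modulo 1 without decoding them, in the spirit of compute-and-forward (Nazer and Gastpar, 2011). The optimizer inside TeamGrad is Gaussian variational inference (Challis and Barber, 2013) with annealing (Kalai and Vempala, 2006). Lattimore and György (2023) use related Gaussian estimates of the Hessian for bandit optimization.

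### 1.2 Outline

Section 2 defines the model and Section 3 states the results, with examples. Section 4 analyses the adversarial game. TeamGrad is described in Section 5 and analysed in Section 6. Section 7 lists what remains open, and the appendix proves three lemmas about Gaussian smoothing.

## 2 Setup

Throughout, $2\le d\le T$, the domain is $\mathcal W=[-1,1]^d$, and (sub)gradients satisfy $\|g_t\|_1\le1$, so that $|r_t^u|\le2$. Unmarked norms are Euclidean norms for vectors and operator norms for matrices and higher derivatives. The symbols $O$, $\Omega$ and $\Theta$ hide absolute constants only.

> **Protocol 1: Coordinatewise Learning with $K$ Synchronizations**
>
> For $t=1,\dots,T$:
> 1. Each learner $i\in\{1,\dots,d\}$ plays $w_{t,i}\in[-1,1]$.
> 2. The environment sees $w_t$ and picks a convex loss $f_t$.
> 3. Learner $i$ is told the single number $g_{t,i}$.
> 4. If fewer than $K$ synchronizations have been used, one may be called. It reveals all past plays and gradients to all learners.

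The learners know $d$, $T$ and their own index, and they share a random seed. So $w_{t,i}$ is any measurable function of the seed, of $g_{1,i},\dots,g_{t-1,i}$, and of the history up to the last synchronization. The rule that calls synchronizations may inspect the seed and the entire history.

## 3 Main Results and Examples

### 3.1 Adversarial Losses

MetaGrad obtains (1) by controlling $\tilde R_T^u-\eta V_T^u$ for a range of learning rates $\eta$. Let

$$\mathcal V(\eta,K)=\inf_{\text{learners}}\ \sup_{\text{environment}}\ \mathbb E\max_{u\in\mathcal W}\big(\tilde R_T^u-\eta V_T^u\big).$$

**Theorem 1 (Price of Rare Synchronization).** *Let $\eta\in(0,1]$ and $0\le K\le T$, and put $\bar\eta=\max\{\eta K/T,\sqrt{d/T}\}$. Then*

$$\mathcal V(\eta,K)=\Theta\Big(\frac d{\bar\eta}\ln\Big(1+\frac{\bar\eta^2T}{d}\Big)\Big).$$

*The upper bound is attained by deterministic learners that synchronize at fixed times.*

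**Corollary 2.**

1. *For the losses $f_t(w)=\frac12(x_t^\top w-y_t)^2$ with $\|x_t\|_1\le1$ and $|y_t|\le2$, the minimax regret is given by (2).*
2. *Learners that always guarantee $\tilde R_T^u\le\sqrt{CV_T^u}+C$ for all $u$ must have $C=\Omega(\min\{\sqrt{dT},dT/K\})$.*
3. *Consider any first-order algorithm for which there are $i\ne j$ such that $w_{t,i}$ never depends on the $j$-th coordinates of the gradients. Its worst-case regret on the losses in part 1 is $\Omega(\sqrt T)$.*

*Proof.* Given $w_t$ and $g_t$, take $x_t=g_t$ and $y_t=g_t^\top w_t-1$. Then $\nabla f_t(w_t)=g_t$ and $f_t(w_t)-f_t(u)=r_t^u-\frac12(r_t^u)^2$. So the minimax regret is at least $\mathcal V(\frac12,K)$.

Conversely, all residuals are at most 3 in absolute value. If we feed the learners $\nabla f_t(w_t)/3$ and define $r_t^u$ accordingly, then $f_t(w_t)-f_t(u)\le3r_t^u-\frac12(r_t^u)^2$. So the minimax regret is at most $3\mathcal V(\frac16,K)$. Both values have the order (2).

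Part 2 holds because $\sqrt{CV}+C-V\le5C/4$. Part 3 is the lower bound with $d=2$ and $K=0$, played on coordinates $i,j$ with zero gradients elsewhere. Its proof below restricts only the first of the two learners. ∎

Part 3 covers every method that runs independent algorithms on two or more blocks of coordinates. For deterministic learners, the lower bounds are attained on a loss sequence that is fixed in advance.

### 3.2 Stochastic Losses

Now let $f,f_1,f_2,\dots$ be i.i.d., let $F=\mathbb Ef$, and let $u^*$ minimize $F$ on $\mathcal W$. As in Van Erven et al. (2021), the $(B,\beta)$-Bernstein condition requires

$$\mathbb E\big[((w-u^*)^\top\nabla f(w))^2\big]\le B\big((w-u^*)^\top\mathbb E\nabla f(w)\big)^\beta\qquad\text{for all }w\in\mathcal W.\tag{4}$$

**Theorem 3 (Bernstein Rates without Synchronization).** *Suppose (4) holds for known $B>0$ and $\beta\in(0,1]$. Then TeamGrad, which follows Protocol 1 with $K=0$, satisfies*

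$$\mathbb E\big[R_T^{u^*}\big]=O\Big((d\ln T)^{c}\Big(1+(B/\beta^2)^{\frac1{2-\beta}}\,T^{\frac{1-\beta}{2-\beta}}\Big)\Big)$$

*for an absolute constant $c$.*

Our proof gives $c=125$, which we have not tried to reduce. The powers of $B$ and $T$ are those of full matrix MetaGrad.

**Fixed functions.** If $f_t=f$ for all $t$, then $r_t^{u^*}\in[0,2]$, so (4) holds with $B=2$ and $\beta=1$. The regret is therefore polynomial in $d$ and $\ln T$, uniformly over $f$. The coordinate Bernstein condition, whose left-hand side is $\sum_i(w_i-u_i^*)^2\,\mathbb E[\nabla f(w)_i^2]$, gives nothing of this kind. For $f(w)=\frac14|w_1-w_2|+\frac1{4\sqrt T}(w_1+w_2)$, points near the origin force its constant to be $\Omega(T^{\beta/2})$, and the resulting rate is $\sqrt T$ for every $\beta$.

**Least squares.** Take i.i.d. losses as in Corollary 2, divided by 3, and write $z=x^\top(w-u^*)$. The left-hand side of (4) is at most $\mathbb Ez^2$. By optimality of $u^*$, we have $(w-u^*)^\top\nabla F(w)\ge\mathbb Ez^2/3$. So (4) holds with $B=3$ and $\beta=1$. In fixed dimension, the same class of losses thus has polylogarithmic regret when it is i.i.d. and regret of order $\sqrt T$ when it is adversarial. Full matrix methods have logarithmic regret in both cases.

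## 4 Analysis of the Adversarial Game

This section proves Theorem 1. Write $Q=\bar\eta^2T/d\ge1$.

### 4.1 Lower Bound

The environment takes a pair of coordinates and moves a hidden target along their diagonal by a slow random walk. It pulls the second learner towards the target, while the first learner sees the target only through noise. If the second learner follows, the pair pays for disagreeing. If it does not follow, it pays for resisting the pull. Because the walk is a martingale, its final position is as good a comparator, in expected linearized loss, as the moving target.

**Parameters.** Let

$$P=\lfloor d/2\rfloor,\quad S=1+\lfloor\log_8Q\rfloor,\quad n=\max\Big\{1,\Big\lfloor\frac{\eta}{12\bar\eta}\Big\rfloor\Big\},\quad N=\Big\lfloor\frac T{PSn}\Big\rfloor .$$

Then $\eta/24\le n\bar\eta\le1$. Also $T/(Pn)\ge2T\bar\eta/d\ge Q\ge S$, so that $N\ge1$ and $N\ge T/(2PSn)\ge T/(dSn)$.

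The pairs $(2p-1,2p)$, for $p=1,\dots,P$, are active one after another. Each is active for $S$ stages, and a stage consists of $N$ windows of $n$ rounds. Inactive coordinates and leftover rounds get zero gradients. In stage $s$ we use

$$\lambda=\frac{4^s}{n\bar\eta}\ge1,\qquad\rho=\frac{2^{-s}}{24\sqrt N}.$$

Since $4^SS\le8^S/2\le4Q$, these satisfy

$$n\lambda^2\rho^2=\frac{4^s}{576\,n\bar\eta^2N}\le\frac{4^SS}{576\,Q}\le\frac1{144}.\tag{5}$$

**The environment.** Each pair has a target $c$, which starts at 0. At the beginning of each window, $c$ moves by $\pm\rho$ with a fresh fair sign, unless $|c|>1/2$, in which case it is frozen. Thus $|c|\le1$. Both comparator coordinates of the pair are set to the final value $c_{\rm end}$.

In any round of stage $s$, the difference $D=c-c_{\rm end}$ has conditional mean zero and conditional second moment at most $\sum_{s'\ge s}4^{-s'}/576=4^{-s}/432$. Likewise $\mathbb Ec_{\rm end}^2\le1/1728$, so the target freezes with probability less than $1/12$.

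Call the active coordinates 1 and 2, and let $\epsilon_i=w_{t,i}-c$. Let $\psi(\epsilon)$ be $\lambda\epsilon$ clipped to $[-\frac12,\frac12]$. The environment draws $Y_t\in\{-1,1\}$ with mean $\psi(\epsilon_1)$ and plays the linear loss with gradient

$$g_t=\kappa\,\big(Y_t,\ 3\psi(\epsilon_2)-Y_t\big),\qquad\kappa=1/160 .$$

**The regret dominates the tracking error.** Put $q_i=\epsilon_i\psi(\epsilon_i)\ge0$. We have

$$r_t^u/\kappa=Y_t\epsilon_1+(3\psi(\epsilon_2)-Y_t)\epsilon_2+3\psi(\epsilon_2)D .$$

If $|\epsilon_2|\le|\epsilon_1|/2$, then $|\psi(\epsilon_1)\epsilon_2|\le q_1/2$. Otherwise $|\psi(\epsilon_1)|\le2|\psi(\epsilon_2)|$, and $|\psi(\epsilon_1)\epsilon_2|\le2q_2$. Conditionally on the past, on $w_t$ and on $c$, it follows that

$$\mathbb Er_t^u=\kappa\big(q_1+3q_2-\psi(\epsilon_1)\epsilon_2\big)\ge\kappa(q_1/2+q_2).$$

For the second moment, note that $\epsilon_i^2\le4q_i$, because $\lambda\ge1$ and $|\epsilon_i|\le2$. Moreover $\psi(\epsilon_2)^2\le\lambda q_2$ and $\eta\lambda\,\mathbb ED^2\le24/432=1/18$. Hence

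$$\eta\,\mathbb E(r_t^u)^2\le3\kappa^2\big(4q_1+25q_2+\tfrac12q_2\big)\le\frac\kappa2(q_1/2+q_2).$$

Together, these give

$$\mathbb E\big[r_t^u-\eta(r_t^u)^2\big]\ge\kappa q_1/4.\tag{6}$$

**The tracking error is large.** Call a window *missed* if $|\epsilon_1|\ge\rho$ in at least half of its rounds. By (5), $\lambda\rho\le1/2$. So the sum of $q_1$ over a missed window is at least $n\lambda\rho^2/2=1/(1152\,\bar\eta N)$.

Condition on the seed and on everything before a window, and suppose the target is not frozen. Consider the run in which synchronizations between rounds of this window are suppressed. In that run, $w_{t,1}$ is a function of the earlier $Y$'s in the window. Given those, the two signs of the target's step lead to means of $Y_t$ that lie in $[-\frac12,\frac12]$ and differ by at most $2\lambda\rho$.

Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence in each round, the two laws of the window's $Y$'s have divergence at most $n\cdot\frac43(2\lambda\rho)^2\le1/27$. By Pinsker's inequality their total variation distance is below $1/6$. Every guess of the sign from the $Y$'s is therefore wrong with probability at least $5/12$.

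Now guess "+" exactly when at least half of the plays $w_{t,1}$ are at or above the old target. Whenever this guess is wrong, the window is missed. The true run agrees with the suppressed run unless a synchronization occurs inside the window. This happens in at most $K$ windows, and in none if $n=1$.

If $n>1$, then $12Kn\le T$, so $PSN\ge T/(2n)\ge6K$. In both cases the expected number of missed windows is at least

$$\Big(\frac5{12}\cdot\frac{11}{12}-\frac16\Big)PSN\ge\frac{PSN}6 .$$

Summing (6) over all rounds yields

$$\mathbb E\big[\tilde R_T^u-\eta V_T^u\big]\ge\frac\kappa4\cdot\frac{PS}{6\cdot1152\,\bar\eta}=\Omega\Big(\frac d{\bar\eta}\ln(1+Q)\Big).\qquad∎$$

### 4.2 Upper Bound

If $\bar\eta=\sqrt{d/T}$, use projected gradient descent from 0 with step size $\sqrt{d/T}$. It is coordinatewise and guarantees $\tilde R_T^u\le\sqrt{dT}=d/\bar\eta$.

Otherwise $\bar\eta=\eta K/T$. Split the rounds into at most $K$ windows of length at most $n=\lceil T/K\rceil\le2\eta/\bar\eta$, and synchronize after each. The learners take Newton steps between windows and gradient steps within them. Let $\gamma=d/(2\bar\eta T)$ and $\omega=\bar\eta/12$, and note that $\gamma n\le\eta/Q\le1$.

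In window $k$ the learners share a centre $c_k\in\mathcal W$, with $c_1=0$. They form $\tilde w_t=c_k-\gamma\sum_s\tilde g_s$, summing over the earlier rounds of the window, and play $\tilde w_t$ clipped to the cube. Here $\tilde g_{t,i}=g_{t,i}$ if $g_{t,i}(\tilde w_{t,i}-w_{t,i})\ge0$, and $\tilde g_{t,i}=0$ otherwise. With $G_k$ the sum of $\tilde g_t$ over the window and $A_0=I/\bar\eta$, they then set

$$A_k=A_{k-1}+\omega G_kG_k^\top,\qquad c_{k+1}=\arg\min_{c\in\mathcal W}\big\|c-c_k+A_k^{-1}G_k\big\|_{A_k}.$$

Fix $u$ and let $\tilde r_t=(\tilde w_t-u)^\top\tilde g_t$. Comparing coordinate by coordinate gives $r_t^u\le\tilde r_t$, and $\|\tilde w_t\|_\infty\le2$ gives $\tilde r_t\le3$. Since $r-\eta r^2/6$ is increasing for $r\le3$,

$$r_t^u-\eta(r_t^u)^2\le\tilde r_t-\eta\tilde r_t^2/6 .$$

Over window $k$ we have $\sum_t\tilde r_t=z_k+\Delta_k$, where

$$z_k=(c_k-u)^\top G_k,\qquad\Delta_k=\frac\gamma2\Big(\sum_t\|\tilde g_t\|^2-\|G_k\|^2\Big),\qquad|\Delta_k|\le\frac n2 .$$

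By Cauchy–Schwarz, $n\sum_t\tilde r_t^2\ge(z_k+\Delta_k)^2\ge z_k^2/2-\Delta_k^2$. As $\eta/(6n)\ge\omega$, the window contributes at most

$$z_k-\frac\omega2z_k^2+\Delta_k+\frac{|\Delta_k|}2\ \le\ z_k-\frac\omega2z_k^2+\gamma\sum_t\|\tilde g_t\|^2-\frac\gamma4\|G_k\|^2 .$$

The projection ensures that

$$2z_k-\omega z_k^2\le\|c_k-u\|_{A_{k-1}}^2-\|c_{k+1}-u\|_{A_k}^2+G_k^\top A_k^{-1}G_k ,$$

and concavity of $\ln\det$ gives $\omega G_k^\top A_k^{-1}G_k\le\ln\det A_k-\ln\det A_{k-1}$. Define $y$ by $\sum_k\|G_k\|^2=48Ty$. Telescoping, and bounding the determinant by the trace, we obtain

$$\tilde R_T^u-\eta V_T^u\le\frac d{\bar\eta}+\frac{6d}{\bar\eta}\big(\ln(1+4Qy)-y\big)\le\frac d{\bar\eta}\big(1+6\ln(4Q)\big).\qquad∎$$

## 5 The TeamGrad Algorithm

All tolerances are powers of the integer $\Lambda=\lceil C_0d\ln T\rceil$, where $C_0$ is a sufficiently large absolute constant. We abbreviate

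$$\theta=\Lambda^{-10},\qquad\delta=\Lambda^{-31},\qquad B'=\pi^2B/\beta^2 .$$

### 5.1 Gaussian States

The learners sample their joint play from a Gaussian, and each clips its own coordinate to $[-1,1]$. For the analysis, extend every loss to $\mathbb R^d$ by $\min_{y\in\mathcal W}f(y)+\|w-y\|_\infty$, which preserves convexity and the bound on the gradients. We describe the process without clipping, and show in Section 6.3 that it is unlikely ever to leave the cube.

This is arranged by the penalty $\phi(y)=4T^3\max\{|y|-1+1/T,\,0\}$. Let

$$\Phi(w)=F(w)-F(u^*)+\sum_i\phi(w_i).$$

The function $\Phi$ is convex and $\Gamma$-Lipschitz, with $\Gamma=8dT^3$. Since $F$ is 1-Lipschitz for the $\ell_\infty$-norm,

$$\Phi(w)\ge\tfrac12\sum_i\phi(w_i)\ \text{ everywhere},\qquad\Phi\ge4T^2\ \text{ outside }\mathcal W,\qquad\Phi\big((1-\tfrac1T)u^*\big)\le\tfrac1T .\tag{7}$$

A *state* consists of a mean $\mu$, an invertible matrix $L$ and a temperature $\tau\in[1/T,1]$. For $Z\sim\mathcal N(0,I)$, define

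$$h(z)=\frac{\Phi(\mu+Lz)}\tau,\qquad J(a,M)=\mathbb E\,h(a+(I+M)Z),\qquad\Psi=J(0,0)-\ln|\det L| .$$

The state is *good* if $\Psi\le\Lambda$. We measure pairs $\xi=(a,M)$ by $\|\xi\|^2=\|a\|^2+\|M\|_F^2$, and write $\partial_l$ for the derivative in $a_l$. Differentiating the Gaussian density shows that

$$\nabla_aJ(a,0)=\mathbb E\nabla h(a+Z),\qquad\nabla_a^2J(a,0)=\mathbb E[\nabla h(a+Z)Z^\top]=\nabla_MJ(a,0).\tag{8}$$

We denote the values of these two quantities at $a=0$ by $b$ and $H$. In particular, $H$ is symmetric.

TeamGrad starts from $\mu=0$, $L=I/(\Gamma d)$ and $\tau=1$. This state is good, since $\Psi\le2+d\ln(\Gamma d)$. Given estimates $\hat b$ and $\hat H$, it updates

$$\mu'=\mu-\Lambda^{-5}L\hat b,\qquad L'=L\big(I-\Lambda^{-5}(\hat H-I)\big),\qquad\tau'=\frac{\tau}{1+\Lambda^{-22}} .\tag{9}$$

We write $(\mu_k,L_k,\tau_k)$ for the state in iteration $k$. Learner $i$ stores the $i$-th entry of every $\mu_k$ and the $i$-th row of every $L_k$.

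### 5.2 Batches and Shares

A *batch* at a state, with *shift* $a$, consists of

$$m=\lceil\Lambda^{71}\nu(\tau)\rceil\text{ rounds},\qquad\text{where }\nu(\tau)=B'\tau^{\beta-2}+\tau^{-1}.$$

In these rounds $w_t=\mu+L(a+Z_t)$, with fresh standard Gaussians $Z_t$ taken from the shared seed. Put $Z_{t,0}=1$. After the batch, learner $i$ computes its *shares*

$$s_i(l,j)=\frac{L_{il}}\tau\Big(\frac1m\sum_tg_{t,i}Z_{t,j}\mathbf 1\{|Z_{t,j}|\le\Lambda\}+\mathbb E\big[\phi'(w_{t,i})Z_{t,j}\big]\Big)$$

for $1\le l\le d$ and $0\le j\le d$. The expectation is a Gaussian integral that involves only the learner's own row of $L$ and the mean of its own coordinate. The batch is *accurate* if, for all $l,j\ge1$,

$$\Big|\sum_is_i(l,0)-\partial_lJ(a,0)\Big|\le\delta,\qquad\Big|\sum_is_i(l,j)-\partial_l\partial_jJ(a,0)\Big|\le\delta .$$

An individual share may be very noisy. The Bernstein condition only guarantees that the noise cancels in the sum, so the learners need a way to add their shares.

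### 5.3 Links and Teams

Every iteration starts with an unshifted *measuring batch*. A *sweep* consists of one further batch at each of the states visited so far. Its batches are unshifted unless stated otherwise.

Let $A$ and $A'$ be disjoint sets of learners. A *link* from $A$ to $A'$ is a triple $(k,j,l)$, known to both sets, with two properties:

- Column $j$ of $L_k$ is supported on $A$, and column $l$ is supported on $A'$.
- All members of $A'$ know a common estimate $\hat H_{lj}$ of the entry $H_{lj}$ of state $k$, with $|\hat H_{lj}-H_{lj}|\le2\delta$ and $|\hat H_{lj}|\ge\theta/2$.

If all members of $A$ know a number $v\in[0,1)$, they can *transmit* it in one sweep. They apply the shift $\Lambda^{-18}ve_j$ to the batch at state $k$, which moves only their own coordinates. Each $i\in A'$ then *receives* the number

$$y_i=\frac{\Lambda^{18}}{\hat H_{lj}}\Big(s_i^{\rm new}(l,0)-s_i^{\rm old}(l,0)\Big),$$

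where "new" refers to this batch and "old" to the measuring batch of iteration $k$. Sweeps are used because the other learners do not know which $k$ is needed.

A *team* is either a single learner, or the union of two disjoint teams with links in both directions. Every member knows the resulting binary tree, with its leaves and triples. This description takes $O(d\ln\Lambda)$ bits. Lemma 8 below shows that a team can add numbers held by its members, and can read bits sent to it as $v\in\{0,\frac12\}$.

> **Algorithm 1: TeamGrad**
>
> Initially every learner is its own team. For $k=0,1,2,\dots$:
> 1. Play the measuring batch at state $k$.
> 2. For each pair $j<l$ in turn, if $j$ and $l$ are in different teams $A$ and $A'$:
>    - Team $A$ adds its shares $s_i(j,l)$ to get $\hat H_{jl}$. Team $A'$ adds its shares $s_i(l,j)$ to get $\hat H_{lj}$.
>    - Team $A$ sends the bit $\mathbf 1\{|\hat H_{jl}|\ge\theta\}$ using $(k,j,l)$. Team $A'$ reads it if $|\hat H_{lj}|\ge\theta/2$, and otherwise takes it to be 0.
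>    - If the bit is 1, the teams exchange their trees over $(k,j,l)$ and $(k,l,j)$, and merge.
> 3. Each team adds shares to get $\hat b_l$ and $\hat H_{lj}$ for all its members $l,j$. Entries of $\hat H$ between different teams are set to 0.
> 4. Update by (9).

The shares in steps 2 and 3 come from step 1, and are added with error at most $\delta$.

The timetable is fixed in advance. Each task is labelled by the coordinates it concerns, and gets its own slot with enough sweeps for the worst case. Only the teams containing those coordinates act in that slot, and all other learners play unshifted batches. Hence every learner knows what to do without knowing the other teams, and no two transmissions overlap. If an inaccurate batch leaves a learner's instructions undefined, it plays 0 from then on.

## 6 Analysis of TeamGrad

### 6.1 Optimization and Estimation

The following three lemmas are proved in the appendix.

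**Lemma 4 (Smoothness).** *In a good state, $\|L\|\le4\Lambda$. Moreover, $\|D^pJ(\xi)\|\le\Lambda^{p+2}$ for $p=0,1,2,3$ and all $\|\xi\|\le1/\Lambda$.*

**Lemma 5 (States Stay Good).** *If a state is good and $\|(\hat b-b,\hat H-H)\|\le\Lambda^{-8}$, then $\Psi\le\Lambda$ after the update (9).*

**Lemma 6 (Batches Are Accurate).** *Under (4), a batch at a good state with shift $\|a\|\le1/(2\Lambda)$ is accurate with probability at least $1-T^{-2}$.*

### 6.2 Communication

In this subsection we assume that all states involved are good and all batches are accurate.

**Lemma 7 (Transmission).** *After $v$ is transmitted over a link, the received numbers satisfy $|\sum_{i\in A'}y_i-v|\le\Lambda^{-2}$.*

*Proof.* The shares $s_i(l,0)$ vanish outside $A'$. By Lemma 4 and Taylor's theorem, $\partial_lJ(\Lambda^{-18}ve_j,0)-\partial_lJ(0,0)$ is within $\frac12\Lambda^{5-36}\le\delta$ of $\Lambda^{-18}vH_{lj}$. Each of the two batches adds an error of at most $\delta$. Therefore

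$$\Big|\sum_{i\in A'}y_i-v\Big|\le\frac{3\Lambda^{18}\delta+|H_{lj}-\hat H_{lj}|}{\theta/2}\le10\Lambda^{-3}.\qquad∎$$

A message arrives spread over the receivers, so reading it requires an addition, which in turn requires messages. Decoding every message in this recursion could take a number of sweeps exponential in the depth of the tree. We avoid this by never decoding in the larger half of a team.

**Lemma 8 (Addition).** *Suppose the members of a team of size $n$ hold real numbers $x_i$.*

1. *With at most $n^2-1$ transmissions, they can all obtain exactly the same number $\sigma\in[0,1)$, which is within $2(n-1)\Lambda^{-2}$ of $\sum_ix_i$ modulo 1.*
2. *If $|\sum_ix_i|\le2\Lambda^3$, then with $O(n^2\ln\Lambda)$ transmissions they can all obtain the same number within $\delta$ of $\sum_ix_i$.*

*Proof.* Part 1 is trivial for $n=1$. Otherwise, let the two halves of the team be $A$ and $A'$, with $|A|\ge|A'|$, and use induction as follows.

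First, $A'$ adds its numbers modulo 1 and transmits the result to $A$. Each member of $A$ adds the number it receives to its own $x_i$. Then $A$ adds these numbers modulo 1 and rounds the result down to

$$\sigma=n_1/\Lambda+n_2/\Lambda^2,\qquad n_1,n_2\in\{0,\dots,\Lambda-1\}.$$

In units of $\Lambda^{-2}$, the error modulo 1 is at most $2(|A'|-1)+1+2(|A|-1)+1=2(n-1)$.

Finally, $A$ transmits $n_1/\Lambda$ and $n_2/\Lambda$. For each of these, $A'$ adds the received numbers modulo 1. The error is less than $2d\Lambda^{-2}<1/(2\Lambda)$, so $A'$ recovers both digits exactly. The total number of transmissions is at most

$$(|A|^2-1)+3(|A'|^2-1)+3\le(|A|+|A'|)^2-1 .$$

For part 2, suppose the members share an estimate $\hat x$ with error at most $\varepsilon$, starting from $\hat x=0$ and $\varepsilon=2\Lambda^3$. Apply part 1 to the numbers $(x_i-\hat x/n)/(4\varepsilon)$. Their sum lies in $[-\frac14,\frac14]$, so the representative of $\sigma$ in $[-\frac12,\frac12)$ is within $1/8$ of it. This halves the error, and $O(\ln\Lambda)$ repetitions suffice. ∎

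Lemma 7 and part 1 of Lemma 8 also show that a team can read a bit sent over a link without error.

### 6.3 Composition

*Proof of Theorem 3.* Let $\tau_*=\max\{1/T,(B'/T)^{1/(2-\beta)}\}$. We will show that the expected regret is $O(\Lambda^{125}T\tau_*)$. This is trivial if $\tau_*>1$, so assume $\tau_*\le1$. Note that $T\le\nu(\tau_*)\le2T$.

**Number of batches.** Once $\tau_k\le2\tau_*$, we have $\nu(\tau_k)\ge T/4$, and a single batch outlasts the game. So all temperatures that are used lie in $[\tau_*,1]$, and there are at most $\Lambda^{23}$ iterations. By Lemma 8, an iteration needs $O(d^5\ln\Lambda)\le\Lambda^6$ sweeps, most of them in the slots for exchanging trees. A sweep has at most $\Lambda^{23}$ batches. This makes $O(\Lambda^{52})$ batches in all.

**Correctness.** Suppose all batches so far are accurate. We claim by induction that every state is good, that the teams are valid, and that $L_k$ is block diagonal with respect to the teams. This holds initially.

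By block diagonality, all nonzero shares $s_i(l,j)$ are held by the team of $l$. By Lemma 4, the entries of $b$ and $H$ are at most $\Lambda^3$ in absolute value. Lemma 8 therefore applies, and every computed estimate is within $2\delta$ of its true value.

Since $H$ is symmetric, the two estimates in step 2 differ by at most $4\delta$. If $A'$ does not read the bit, then $|\hat H_{jl}|<\theta$, so the bit is indeed 0. If it does read, then $(k,j,l)$ is a link and the bit is read correctly. If the bit is 1, both triples are links. The two teams thus always agree on whether to merge, and their union is a team.

After step 2, any $j,l$ in different teams satisfy $|H_{jl}|\le\theta+2\delta$. Hence

$$\|(\hat b-b,\hat H-H)\|\le2(d+1)\theta\le\Lambda^{-8},$$

and the next state is good by Lemma 5. As $L_k$ and $\hat H$ are block diagonal, so is $L_{k+1}$, and each learner can compute its part of (9) from its own team's estimates. This proves the claim.

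**Regret.** Call a batch *regular* if all earlier batches are accurate. A regular batch is played at a good state with $\|a\|\le\Lambda^{-18}$. By Lemma 6, the probability that some batch is inaccurate is therefore at most $1/T$.

By Lemma 4, every round of a regular batch satisfies $\mathbb E\Phi(w_t)\le\tau\Lambda^2$, conditionally on the history before the batch. By (7) and Markov's inequality, the probability that any such round leaves the cube is at most $\Lambda^2/(4T)$. These two failure events cost $O(\Lambda^2)$ in expected regret.

In their absence, the clipped and unclipped processes coincide, and $F(w_t)-F(u^*)\le\Phi(w_t)$. Since $\Phi\ge0$ and $\tau\nu(\tau)$ is non-increasing, each regular batch contributes at most

$$m\tau\Lambda^2\le2\Lambda^{73}\tau_*\nu(\tau_*)\le4\Lambda^{73}T\tau_*$$

to $\mathbb E[R_T^{u^*}]=\mathbb E\sum_t(F(w_t)-F(u^*))$. Multiplying by the number of batches completes the proof. ∎

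## 7 Conclusion and Possible Extensions

For a full matrix method, adversarial curvature and the Bernstein condition are two ways of using the same variance bound. For per-coordinate learners they come apart. The variance bound is unattainable, and adversarial curvature is worth only as much as the learners synchronize. The Bernstein rates, on the other hand, survive with no synchronization at all.

Two questions remain. Our lower bound uses an environment that sees $w_t$, while TeamGrad uses random plays against i.i.d. losses. We do not know the minimax regret in the case between these, where randomized learners face a fixed sequence of exp-concave losses. It is also open whether Theorem 3 can be achieved without knowledge of $B$ and $\beta$, and with an overhead small enough for applications.

## Appendix A: Proofs for Section 6.1

### A.1 Proof of Lemma 4

Let $J_0=J(0,0)$, let $\ell_i$ be the norm of row $i$ of $L$, and let $w=\mu+LZ$. Since $\mathbb E|w_i|\ge\ell_i/2$, we have $\mathbb E\phi(w_i)\ge4T^3(\ell_i/2-1)$. By (7) and $\tau\le1$, we also have $J_0\ge\frac12\sum_i\mathbb E\phi(w_i)$. Hence $\sum_i\ell_i\le2d+J_0/2$.

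Hadamard's inequality gives $\ln|\det L|\le\sum_i(\ell_i-1)\le d+J_0/2$. Together with $\Psi\le\Lambda$, this yields $J_0\le4\Lambda$ and $\|L\|\le\sum_i\ell_i\le4\Lambda$. By Jensen's inequality $h(0)\le J_0$, and so

$$0\le h(z)\le4\Lambda+4\Lambda\Gamma T\|z\|\le e^\Lambda(1+\|z\|).$$

Now write $J(\xi)=\int h(z)\varphi_\xi(z)\,dz$, where

$$\ln\varphi_\xi(z)=-\tfrac12\|(I+M)^{-1}(z-a)\|^2-\ln\det(I+M)-\tfrac d2\ln(2\pi).$$

For $\|\xi\|\le1/2$, the first three derivatives of this expression in $\xi$ have norm $O(d+\|z\|^2)$. For $\|\xi\|\le1/\Lambda$ and $p\le3$, it follows that

$$\|D^p\varphi_\xi(z)\|\le O\big((d+\|z\|^2)^p\big)\,e^{O(d+\|z\|^2)/\Lambda}\,\varphi_0(z).$$

On the region $\|z\|^2\le16\Lambda$, this is $O(\Lambda^p)\varphi_0(z)$. As $h\ge0$, that region contributes $O(\Lambda^p)J_0=O(\Lambda^{p+1})$ to $\|D^pJ(\xi)\|$. On its complement,

$$h(z)\|D^p\varphi_\xi(z)\|\le O(1)\,e^{\Lambda+\|z\|^2/8}\varphi_0(z)\le O(1)\,e^{-\Lambda+\|z\|^2/4}\varphi_0(z),$$

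which integrates to at most $O(1)e^{-\Lambda}2^{d/2}=O(1)$. The total is at most $\Lambda^{p+2}$ for large $C_0$. ∎

### A.2 Proof of Lemma 5

The function $J(a,M)-\ln\det(I+M)$ has gradient $v=(b,H-I)$ at zero. By Lemma 4, its second derivative has norm at most $\Lambda^4+4\le\Lambda^5$ on $\|\xi\|\le1/\Lambda$.

The update of $\mu$ and $L$ is the step $\xi=-\Lambda^{-5}\hat v$, with $\hat v=(\hat b,\hat H-I)$. It stays in this ball because $\|\hat v\|\le2\Lambda^3$. Lowering the temperature then increases $\Psi$ by $\Lambda^{-22}J(\xi)\le\Lambda^{-20}$. Altogether,

$$\Psi'\le\Psi+\tfrac12\Lambda^{-5}\big(\|\hat v-v\|^2-\|v\|^2\big)+\Lambda^{-20}.$$

If $\|v\|\ge\Lambda^{-7}$, this gives $\Psi'\le\Psi$. Otherwise it gives $\Psi'\le\Psi+1$, and it suffices to show that $\Psi\le\Lambda/2$.

So let $\|v\|<\Lambda^{-7}$. For $\|a\|\le\Lambda^{-6}$, Lemma 4 gives $\|\nabla_a^2J(a,0)-I\|\le\Lambda^{-7}+\Lambda^{-1}\le1/2$. On the boundary of this ball,

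$$J(a,0)-J(0,0)\ge-\Lambda^{-13}+\Lambda^{-12}/4>0 .$$

So $J(\cdot,0)$ has a stationary point $a^*$ inside the ball. For any $y$, convexity of $h$ and (8) give

$$J(a^*,0)-h(y)\le\mathbb E\big[\nabla h(a^*+Z)^\top(a^*+Z-y)\big]=\operatorname{tr}\nabla_a^2J(a^*,0)\le3d/2 .$$

By (7), $\inf h\le1$. Also $J(0,0)\le J(a^*,0)+\|b\|\|a^*\|$ by convexity. Hence $J(0,0)\le4d$.

Finally, $H=\tau^{-1}L^\top\mathbb E[\nabla\Phi(\mu+LZ)Z^\top]$, and the expectation has norm at most $\Gamma$. Thus $2^{-d}\le\det H\le|\det L|\,(\Gamma T)^d$. We conclude that $\Psi\le4d+d\ln(2\Gamma T)\le\Lambda/2$. ∎

### A.3 Proof of Lemma 6

We first pass from linearized losses to the losses themselves. Fix $w\in\mathcal W$, and put $\Delta=F(w)-F(u^*)$ and $w_s=u^*+s(w-u^*)$. For $0<s<1$, convexity gives

$$(w_s-u^*)^\top\mathbb E\nabla f(w_s)=\frac s{1-s}(w-w_s)^\top\mathbb E\nabla f(w_s)\le\frac{s\Delta}{1-s}.$$

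Moreover, $f(w)-f(u^*)=\int_0^1s^{-1}(w_s-u^*)^\top\nabla f(w_s)\,ds$. By Minkowski's inequality and (4), the $L^2$-norm of this random variable is at most

$$\sqrt{B\Delta^\beta}\int_0^1s^{\beta/2-1}(1-s)^{-\beta/2}\,ds=\frac{\pi\sqrt{B\Delta^\beta}}{\sin(\pi\beta/2)}\le\frac\pi\beta\sqrt{B\Delta^\beta}.$$

Therefore

$$\mathbb E(f(w)-f(u^*))^2\le B'\Phi(w)^\beta\qquad\text{for all }w\in\mathcal W.\tag{10}$$

Now let $w=\mu+L(a+Z)$, $g=\nabla f(w)$ and $y=Le_l/(2\Lambda)$, so that $\|y\|\le2$ by Lemma 4. Let $w'$ range over the three points $w$ and $w\pm y$. By convexity,

$$|g^\top y|\le\max_\pm f(w\pm y)-f(w)\le\sum_{w'}|f(w')-f(u^*)| .$$

If all three points lie in $\mathcal W$, we apply (10). If not, then $(g^\top y)^2\le4\le\sum_{w'}\Phi(w')$ by (7). In both cases,

$$\mathbb E\big[(g^\top y)^2\mid Z\big]\le\sum_{w'}\big(3B'\Phi(w')^\beta+\Phi(w')\big).$$

Each $w'$ has the form $\mu+L(a'+Z)$ with $\|a'\|\le1/\Lambda$, so $\mathbb E\Phi(w')\le\tau\Lambda^2$ by Lemma 4. By Jensen's inequality, $X=g^\top Le_l/\tau$ therefore satisfies

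$$\mathbb EX^2\le36\Lambda^4\nu(\tau)\le\Lambda^5\nu(\tau),\qquad|X|\le4\Lambda/\tau .$$

The random part of $\sum_is_i(l,j)$ is the average of $m$ independent copies of $XZ_j\mathbf 1\{|Z_j|\le\Lambda\}$. These are bounded by $\Lambda^3\nu(\tau)$ and have second moment at most $\Lambda^7\nu(\tau)$. By Bernstein's inequality, the average is within $\delta/2$ of its mean, except with probability at most $2e^{-\Lambda^2/12}$.

Without the truncation, (8) shows that $\sum_is_i(l,j)$ would be unbiased for the required derivative of $J$. The truncation changes its mean by at most $4\Lambda Te^{-\Lambda^2/2}\le\delta/2$. A union bound over the $d(d+1)$ pairs $(l,j)$ completes the proof. ∎
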